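# A Short Proof of the Validity of Riemannian Robust Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyazaki and Im (2026) proved that Riemannian robust bias correction (RRBC), Studentized by a leave-one-out (LOO) covariance, gives valid pointwise confidence sets and simultaneous confidence tubes for conditional Fréchet means. We give a short proof under the same assumptions, including unbounded responses on Hadamard manifolds and discontinuous kernels. The corrected estimator is a single Newton step determined by two signed measures. We show that this step is linear in one of them, up to a quadratic remainder with a small Lipschitz constant. This deterministic estimate yields the linear representation of the estimator, the expansion of every LOO displacement, and the discretization of the predictor region.

**Keywords:** Fréchet regression; one-step estimator; jackknife; simultaneous confidence tube; multiplier bootstrap.

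## 1 Introduction

Local Fréchet regression estimates the conditional mean of a metric-space response by minimizing a locally weighted sum of squared distances. Petersen and Müller (2019) introduced it for Euclidean predictors, and Im and Jeon (2026) treated Riemannian predictors. As with any local polynomial fit, smoothing bias can invalidate confidence sets when the bandwidth is tuned for estimation. For scalar responses, Calonico et al. (2018) analyzed the remedy of subtracting an estimated bias and including its variability in the standard error.

Miyazaki and Im (2026), hereafter MI, carried this remedy over to regression between Riemannian manifolds. Their main result, Theorem 4.5, states that a multiplier bootstrap built from LOO displacements calibrates simultaneous confidence tubes. Their Theorems 4.3 and 4.4 are its pointwise counterparts.

MI's proof is the only one we know. It expands the local linear fit and the bias estimate separately around a smoothed population mean, and then analyzes an auxiliary residual-based covariance. It reaches the LOO covariance by following a deletion through each component of the estimator. Uniformity rests on bracketing bounds for several function classes and on a further stability analysis of fits with frozen kernel values.

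We replace these steps by one estimate. The RRBC estimator is a function $\Phi(\mu,\nu)$ of two signed measures on the response manifold. Suppose both are within $\epsilon$ of the conditional law on finitely many test functions. We show that
$$
\operatorname{Log}_{m}\Phi(\mu,\nu)=A^{-1}\int \operatorname{Log}_{m}y\;\nu(dy)+\varrho(\mu,\nu),
$$
where $m$ is the target, $A$ is the population Hessian, and $\varrho$ has size $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$. The size bound gives the linear representation. Deleting an observation and moving the evaluation point are both small changes of $(\mu,\nu)$, so the Lipschitz bound handles them together. What remains is a maximum of polynomially many sums of independent variables.

Several ingredients are borrowed. The insensitivity of a Newton step to its starting point underlies one-step estimation (Bickel, 1975). Calonico et al. (2018) interpret bias correction as smoothing with a higher-order kernel. Shao (1993) derives jackknife consistency from differentiability of the functional, and Kuchibhotla (2018) and Giordano et al. (2019) give deterministic LOO expansions for M-estimators. From MI we keep the coercivity argument for signed weights, the variance lower bound, the truncation level, and the reduction to a finite maximum. Lemma C.2 is a version of the counting argument in their Proposition E.4. No result of MI is assumed.

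Section 2 describes the procedures, Section 3 states the theorems, and Section 4 comments on the argument. The Supplementary Material, which follows the references, gives the complete proof.

## 2 Problem Setting and Inference Procedures

### 2.1 Problem setting and geometric notation

The manifolds $\mathcal X$ and $\mathcal Y$ are smooth, connected, complete and Riemannian, with dimensions $p$ and $q$. We write $d$ for either distance. The data $(X_k,Y_k)$, $k\le n$, are i.i.d. copies of $(X,Y)$, and $P_z$ is the law of $Y$ given $X=z$. For a signed measure $\mu$, write $\mu g=\int g\,d\mu$, and let $|\mu|$ be its variation measure. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm in orthonormal bases.

The target $m(z)$ minimizes $\omega\mapsto\frac12P_zd^2(\cdot,\omega)$, and $A(z)$ is the Hessian of this function at $m(z)$. For $y\notin\operatorname{Cut}(\omega)$, the function $\frac12d^2(y,\cdot)$ has gradient $-\operatorname{Log}_\omega y$ at $\omega$. Its Hessian is denoted by $H_\omega(y)$, and $\nabla H_\omega(y)$ is the covariant derivative in $\omega$. We abbreviate $\psi_x=\operatorname{Log}_{m(x)}$.

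### 2.2 Local linear and bias-corrected estimators

Take kernels $K_1,K_2$ and bandwidths $h_1=h$, $h_2=b$, and put $N=nh^p$. At an evaluation point $x$, let $U_k=\operatorname{Log}_xX_k$, $r_1(u)=(1,u)$ and $r_2(u)=(1,u,\frac12u^{\otimes2})$. The last component of $r_2$ lies in the space of symmetric operators. Set
$$
K_{jk}=\frac{K_j(d(x,X_k)/h_j)}{nh_j^p},\qquad \widehat S_j=\sum_kK_{jk}\,r_j(U_k/h_j)^{\otimes2},
$$
and define
$$
\begin{gathered}
u_k=K_{1k}\big\langle r_1(U_k/h),\widehat S_1^{-1}(1,0)\big\rangle,\qquad \widehat M=\sum_ku_k(U_k/h)^{\otimes2},\\
v_k=\frac{h^2}{2b^2}K_{2k}\big\langle r_2(U_k/b),\widehat S_2^{-1}(0,0,\widehat M)\big\rangle .
\end{gathered}\tag{1}
$$
Terms with zero kernel value are omitted. For large $n$, the kernel supports lie within the injectivity radius.

The undersmoothing (US) estimator $\widehat m_{\rm us}(x)$ is a global minimizer $\widehat\omega$ of $\sum_ku_kd^2(Y_k,\cdot)$. The RRBC estimator is
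$$
\widehat m_{\rm rbc}(x)=\operatorname{Exp}_{\widehat\omega}\Big[-\Big(\sum_ku_kH_{\widehat\omega}(Y_k)\Big)^{-1}\sum_kv_k\operatorname{Log}_{\widehat\omega}Y_k\Big].\tag{2}
$$
Throughout, $\star\in\{\mathrm{us},\mathrm{rbc}\}$. For US we set $v_k=0$ and drop everything involving $K_2$.

The oracle covariance of MI is
$$
\Omega_n(x)=nN\,\mathbb E\big[\{A(x)^{-1}(\bar u\,\varepsilon_1-\bar v\,\varepsilon_2)\}^{\otimes2}\big].
$$
Here $\bar u,\bar v$ are the weights (1) of the observation $(X,Y)$, computed with the population versions of $\widehat S_j$ and $\widehat M$. The vector $\varepsilon_j$ is the residual of $\psi_x(Y)$ from its $K_j$-weighted population regression on $r_j$.

### 2.3 Confidence sets and confidence tubes

Let $\widehat m_\star^{(-i)}(x)$ be the estimator computed without observation $i$. Put
$$
D_i(x)=\operatorname{Log}_{\widehat m_\star(x)}\widehat m_\star^{(-i)}(x),\qquad \widehat\Omega(x)=N\sum_iD_i(x)^{\otimes2}.
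$$
The Wald statistic and the Wald set are
$$
T_n(x)=N\big|\widehat\Omega(x)^{-1/2}\operatorname{Log}_{\widehat m_\star(x)}m(x)\big|^2,\qquad
\widehat{\mathcal C}(x;c)=\operatorname{Exp}_{\widehat m_\star(x)}\{v:N|\widehat\Omega(x)^{-1/2}v|^2\le c\}.
$$
For an evaluation set $\mathcal G_n$ and multipliers $\xi\sim\mathcal N(0,I_n)$ independent of the data, let
$$
T_n=\sup_{x\in\mathcal G_n}T_n(x),\qquad T_n^*=\sup_{x\in\mathcal G_n}N\Big|\widehat\Omega(x)^{-1/2}\sum_i\xi_iD_i(x)\Big|^2.
$$
The critical value $\widehat c_{1-\alpha}$ is the $\lceil(B+1)(1-\alpha)\rceil$-th smallest of $B$ conditionally independent draws of $T_n^*$. It is $+\infty$ if this rank is $B+1$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data.

## 3 Asymptotic Theory

### 3.1 Pointwise conditions and inference

The assumptions of this section restate Assumptions 1–5 of MI. On a Hadamard manifold, a ball $\bar B(o,R)$ determines the envelopes
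$$
G(y)=1+d(o,y)+\sup_{\omega\in\bar B(o,R)}|H_\omega(y)|,\qquad \mathcal E(y)=G(y)+\sup_{\omega\in\bar B(o,R)}|\nabla H_\omega(y)|.
$$

**Assumption 1.** On an open neighborhood $\mathcal V$ of $x$, the predictor has a volume density that is a.e. bounded above and away from zero. Each $P_z$, $z\in\mathcal V$, has a volume density $\pi(\cdot\mid z)$ and is carried by a set $\mathcal K_x$. For a.e. $y\in\mathcal K_x$, the function $\pi(y\mid\cdot)$ is $C^2$ on $\mathcal V$, is bounded by $e_0(y)$, and has gradient and Hessian bounded by $e_1(y)$. Moreover, either (C) or (H) holds.

**(C)** The mean $m(x)$ is unique and $A(x)\succ0$. The set $\mathcal K_x$ is compact and disjoint from $\operatorname{Cut}(m(x))$, and $\int_{\mathcal K_x}(e_0+e_1)<\infty$.

**(H)** $\mathcal Y$ is a Hadamard manifold and $\mathcal K_x=\mathcal Y$. For $o=m(x)$ and some $R>0$,
$$
\sup_{z\in\mathcal V}P_zG^2<\infty,\qquad \int\big[\{\mathcal E+d^2(o,\cdot)\}e_0+Ge_1\big]<\infty .
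$$

**Assumption 2.** The kernels are nonnegative, bounded and compactly supported, with $\int_0^\infty r^{p-1}K_j(r)\,dr>0$. Also $h\to0$, $N\to\infty$ and $b\asymp h$.

The *pointwise regime* consists of Assumptions 1 and 2, together with $\sqrt Nh^2\to0$ for US or $\sqrt Nh^2=O(1)$ for RRBC.

**Theorem 3.1** (MI, Corollary 4.2 and Theorems 4.3 and 4.4). *In the pointwise regime,*
$$
\Omega_n(x)^{-1/2}\sqrt N\operatorname{Log}_{m(x)}\widehat m_\star(x)\xrightarrow{d}\mathcal N(0,I),\qquad T_n(x)\xrightarrow{d}\chi^2_q,
$$
*and*
$$
\sup_{0<\alpha<1}\big|\mathbb P\{m(x)\in\widehat{\mathcal C}(x;\chi^2_{q,1-\alpha})\}-(1-\alpha)\big|\to0 .
$$

### 3.2 Simultaneous inference

Fix $\gamma\in(0,1]$. A *Hölder envelope* on a predictor neighborhood is a function $e_\gamma$ such that, for a.e. $y\in\mathcal K_x$, the Hessian of $\pi(y\mid\cdot)$ is $\gamma$-Hölder there with constant $e_\gamma(y)$. Hessians at different points are compared by parallel transport.

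**Assumption 3.** The set $\mathcal X_0\subset\mathcal X$ is compact. The predictor density is a.e. bounded above and away from zero on a relatively compact open set $\mathcal O\supset\mathcal X_0$. The kernels have bounded variation. Moreover, either (C) or (H) holds.

**(C)** Every $x\in\mathcal X_0$ satisfies Assumption 1(C) and has a neighborhood with a Hölder envelope integrable over $\mathcal K_x$. Also $(\log n)^5/N\to0$.

**(H)** Assumption 1(H) holds with $\mathcal V=\mathcal O$ and with a fixed point $o$ in place of $m(x)$, where $R^2>\sup_{z\in\mathcal O}P_zd^2(o,\cdot)$. A single function $e_\gamma$ with $\int Ge_\gamma<\infty$ is a Hölder envelope near every point of $\mathcal O$. For some $r_0>1$,
$$
\sup_{z\in\mathcal O}P_z\mathcal E^{2r_0}<\infty,\qquad n^{1/r_0}(\log n)^3/N\to0 .
$$

The *uniform regime* consists of Assumptions 2 and 3, together with $\sqrt{N\log n}\,h^2\to0$ for US or $\sqrt{N\log n}\,h^{2+\gamma}\to0$ for RRBC.

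**Theorem 3.2** (MI, Theorem 4.5). *Let $\mathcal G_n\subset\mathcal X_0$ be nonempty deterministic Borel sets. In the uniform regime,*
$$
\sup_{t\in\mathbb R}\big|\mathbb P(T_n\le t)-\mathbb P^*(T_n^*\le t)\big|\xrightarrow{p}0 .
$$
*If also $B=B_n\to\infty$, then*
$$
\sup_{0<\alpha<1}\big|\mathbb P\{m(x)\in\widehat{\mathcal C}(x;\widehat c_{1-\alpha})\text{ for all }x\in\mathcal G_n\}-(1-\alpha)\big|\to0 .
$$

## 4 Discussion

The proof shows where the hypotheses enter. The envelope $\mathcal E$ controls the constants in the Newton expansion, whereas perturbations are measured with the smaller envelope $G$. This is why pointwise inference needs two moments of $G$ but only one of $\mathcal E$. The Hölder condition is used only to bound the remaining bias, and bounded variation is used only in Lemma C.2.

MI also expand the smoothed population mean and treat smooth transformations, calibration on coarser grids, and Newton approximations of the LOO fits. Theorems 3.1 and 3.2 do not require those results, and we do not reprove them.

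---

# Supplementary Material

## A Notation and conventions

**Rates.** We treat all regimes together, with the following notation.

| Regime | $\mathcal I$ | $\ell$ | $\tau$ | $\tau_4$ |
|---|---|---|---|---|
| pointwise | $\{x\}$ | $1$ | $1$ | $1$ |
| uniform (C) | $\mathcal X_0$ | $\log n$ | $1$ | $1$ |
| uniform (H) | $\mathcal X_0$ | $\log n$ | $n^{1/(2r_0)}$ | $\tau^{\max(4-2r_0,0)}$ |

In the pointwise regime, put $\mathcal G_n=\{x\}$. Under (C), put $G=\mathcal E=1$ and fix any $o\in\mathcal Y$. Write $\|\mu\|_G=|\mu|G$ and $\delta=\sqrt{\ell/N}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are deterministic and do not depend on $n$, the evaluation point or the observation. "W.h.p." means with probability tending to one. As in MI, undefined statistics receive measurable default values, and probability spaces are completed so that suprema over $\mathcal G_n$ are measurable. The defaults play no role, because all statistics will be uniquely defined w.h.p.

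For large $n$ we have $1/n\le h\le1$, and
$$
\frac{\tau^2\ell^3}{N}\to0,\qquad\frac{\tau_4\ell^5}{N}\to0,\qquad h\ell\to0,\qquad\sqrt{N\ell}\,h^4\to0.\tag{A.1}
$$
Indeed, $\tau_4\ell^2=o(\tau^2)$ under uniform (H), and each bias condition forces $h\lesssim n^{-1/(p+6)}$.

In the uniform regime, the moment bound gives, for $z\in\mathcal O$ and $s=1,2$,
$$
P_z[\mathcal E^s;\mathcal E>\tau]\lesssim\tau^s/n,\qquad P_z[\mathcal E^4;\mathcal E\le\tau]\lesssim\tau_4.\tag{A.2}
$$
In that regime we also have, w.h.p.,
$$
\mathcal E(Y_k)\le\tau\quad\text{for all $k$ with }X_k\in\mathcal O.\tag{A.3}
$$
This is trivial under (C). Under (H), it fails with probability at most $\mathbb E[\mathcal E(Y)^{2r_0};X\in\mathcal O,\mathcal E(Y)>\tau]\to0$.

**Geometric facts.** The set of pairs $(\omega,y)$ with $y\notin\operatorname{Cut}(\omega)$ is open, and $\operatorname{Log}$ is smooth on it (Lee, 2018, Theorems 10.33 and 10.34). On a Hadamard manifold, $H_\omega(y)\succeq I$ (Lee, 2018, Theorem 11.7). There, a law $P$ with finite second moment has a unique Fréchet mean $m$, and $d^2(o,m)\le Pd^2(o,\cdot)$ for every $o$ (Sturm, 2003, Propositions 4.3 and 4.4).

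**Gaussian facts.** Let $3\le J\le n^C$. Let $M$ be the maximum of a centered Gaussian vector in $\mathbb R^J$ whose covariance $\Sigma$ has unit diagonal.

**(G1)** For $\varepsilon>0$, $\sup_t\mathbb P(|M-t|\le\varepsilon)\le4\varepsilon(1+\sqrt{2\log J})$ (Chernozhukov et al., 2015, Theorem 3).

**(G2)** Let $M'$ be the maximum of a centered Gaussian vector with covariance $\Sigma'$, and put $\Delta=\max_{j,j'}|\Sigma'_{jj'}-\Sigma_{jj'}|$. The Kolmogorov distance between $M$ and $M'$ is at most $C\Delta^{1/3}\{1\vee\log(J/\Delta)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2). In particular, it tends to zero if $\Delta(\log n)^2\to0$.

**(G3)** Let $W_1,\dots,W_n$ be i.i.d. centered vectors in $\mathbb R^J$, with coordinate variances bounded away from zero. Let $b_n,b_n'\ge1$. Suppose that $\max_j\mathbb EW_{1j}^4\le b_n^2$, that $b_n^2(\log n)^5/n\to0$, and that one of the following holds:

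- $\max_j|W_{1j}|\le b_n/2$;
- for a fixed $s>2$, $(\mathbb E\max_j|W_{1j}|^s)^{1/s}\le b_n'$ and $b_n'^2(\log n)^3/n^{1-2/s}\to0$.

Then the Kolmogorov distance between $\max_jn^{-1/2}\sum_kW_{kj}$ and the maximum of a centered Gaussian vector with the covariance of $W_1$ tends to zero (Koike, 2021, Corollary 2.1).

## B Geometric localization and the Newton step

This section is deterministic. We use the centered loss $g_\omega(y)=\frac12\{d^2(y,\omega)-d^2(y,o)\}$. The triangle inequality gives
$$
\begin{gathered}
\big|g_\omega(y)-\tfrac12d^2(o,\omega)\big|\le d(o,\omega)\,d(o,y),\\
|g_\omega(y)-g_{\omega'}(y)|\le d(\omega,\omega')\{d(o,y)+d(o,\omega)+d(o,\omega')\}.
\end{gathered}\tag{B.1}
$$
Suppose a signed measure $\mu$ has mass one and $|\mu|\{1+d(o,\cdot)\}\le C$. Then $\omega\mapsto\mu g_\omega$ is Lipschitz on bounded sets, uniformly in $\mu$. It vanishes at $o$ and is positive outside the compact ball $\bar B(o,2C)$. Hence it has minimizers, and all of them lie in that ball.

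### B.1 Regularity of the conditional laws

**Lemma B.1.** *The maps $m$ and $(x,\omega)\mapsto P_xg_\omega$ are continuous on $\mathcal I$ and $\mathcal I\times\mathcal Y$. There are $\rho>0$ and closed sets $\mathcal S_x\subset\mathcal Y$ such that the following hold for $x\in\mathcal I$ and $d(x,z)\le\rho$.*

*(i) $P_z(\mathcal S_x)=1$ and $P_z(G^2+\mathcal E)\lesssim1$. If $y\in\mathcal S_x$ and $d(\omega,m(x))\le\rho$, then $y\notin\operatorname{Cut}(\omega)$ and*
$$
d(o,y)+|\operatorname{Log}_\omega y|+|H_\omega(y)|\lesssim G(y),\qquad|\nabla H_\omega(y)|\lesssim\mathcal E(y).
$$

*(ii) $P_x\psi_x=0$, $A(x)=P_xH_{m(x)}\asymp I$, and $P_z\psi_x^{\otimes2}\asymp I$.*

*(iii) Let $\lambda$ be a signed measure on $\bar B(x,s)$, $s\le\rho$, with mass one and total variation $O(1)$. With $U=\operatorname{Log}_x$,*
$$
\Big\|\int P_z\,\lambda(dz)-P_x\Big\|_G\lesssim
\begin{cases}s&\text{always},\\ s^2&\text{if }\lambda U=0,\\ s^2\varpi(s)&\text{if }\lambda U=0\text{ and }\lambda U^{\otimes2}=0.\end{cases}
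$$
*Here $\varpi(s)\to0$ as $s\to0$, and $\varpi(s)=s^\gamma$ in the uniform regime.*

*Proof.* Dominated convergence with the envelope $e_0$ makes $P_xg_\omega$ and $P_xd(o,\cdot)$ continuous. By (B.1), the minimizers $m(x)$ stay in a compact set. Since they are unique, they depend continuously on $x$.

As $\mathcal I$ is compact, it suffices to prove (i)–(iii) for $x$ and $z$ near a given $x_0\in\mathcal I$, with $\mathcal S_x=\mathcal K_{x_0}$.

(i) The first two claims follow directly from the assumptions. Under (C), the product of $\mathcal K_{x_0}$ with a small closed ball about $m(x_0)$ is a compact set on which $\operatorname{Log}$ is smooth. Under (H), $d(o,m(x_0))<R$, so a small ball about $m(x_0)$ lies in $\bar B(o,R)$. The bounds follow in both cases from the continuity of $m$.

(ii) By (i), we may differentiate $P_xg_\omega$ twice under the integral, which gives the two identities. The matrix $A(x_0)$ is positive definite by assumption under (C), and because $H\succeq I$ under (H). The matrix $P_{x_0}\psi_{x_0}^{\otimes2}$ is positive definite because $P_{x_0}$ has a density in the chart $\psi_{x_0}$. Dominated convergence extends both facts to nearby $x$ and $z$.

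(iii) Apply Taylor's formula along the geodesic from $x$ to $z$, whose velocity is parallel. It approximates $\pi(y\mid z)$ by polynomials in $U(z)$ of degrees $0$, $1$ and $2$, with errors at most $se_1(y)$, $s^2e_1(y)$ and $s^2w_s(y)$. Here $w_s(y)\le2e_1(y)$ is the largest difference between the Hessian at $x$ and a transported Hessian from $\bar B(x,s)$.

Under the respective conditions, $\lambda$ integrates the polynomial to $\pi(y\mid x)$. Multiply the errors by $G(y)$ and integrate over $\mathcal S_x$. The integral of $Gw_s$ tends to zero by dominated convergence, and it is $O(s^\gamma)$ under Assumption 3. ∎

### B.2 Expansion of the Newton step

For a signed measure $\mu$, let $\omega_\mu$ denote the minimizer of $\omega\mapsto\mu g_\omega$. Define
$$
\Phi(\mu,\nu)=\operatorname{Exp}_{\omega_\mu}\big[(\mu H_{\omega_\mu})^{-1}\,\nu\operatorname{Log}_{\omega_\mu}\big].
$$
Given $\Lambda<\infty$ and a finite set $\mathcal W\subset\mathcal Y$, let $\mathcal F_x$ consist of the functions $g_\omega$, $\omega\in\mathcal W$, and the coordinates of $\psi_x$ and $H_{m(x)}$. These test functions are $O(G)$ on $\mathcal S_x$. Let $\mathcal U_x(\epsilon)$ be the set of signed measures $\mu$ on $\mathcal S_x$ with
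$$
\mu1=1,\qquad|\mu|\mathcal E\le\Lambda,\qquad\max_{g\in\mathcal F_x}|\mu g-P_xg|\le\epsilon .
$$

**Proposition B.2.** *For each $\Lambda$ there are $\mathcal W$ and $\epsilon_0>0$ with the following property. Let $x\in\mathcal I$, $\epsilon\le\epsilon_0$ and $\mu,\nu,\mu',\nu'\in\mathcal U_x(\epsilon)$. Then $\omega_\mu$ is unique, $\mu\operatorname{Log}_{\omega_\mu}=0$, $\Phi(\mu,\nu)$ is well defined, and*
$$
\operatorname{Log}_{m(x)}\Phi(\mu,\nu)=A(x)^{-1}\nu\psi_x+\varrho(\mu,\nu),
$$
*where, with constants independent of $x$ and $\epsilon$,*
$$
|\varrho(\mu,\nu)|\lesssim\epsilon^2,\qquad|\varrho(\mu,\nu)-\varrho(\mu',\nu')|\lesssim\epsilon\,(\|\mu-\mu'\|_G+\|\nu-\nu'\|_G).
$$

*Proof. Step 1. Normal coordinates.* Write $m=m(x)$ and $A=A(x)$. For small $\theta\in T_m\mathcal Y$, put $\omega(\theta)=\operatorname{Exp}_m\theta$, and identify $T_{\omega(\theta)}\mathcal Y$ with $T_m\mathcal Y$ by radial parallel transport. Let $\psi(\theta)$ and $H(\theta)$ be the functions $y\mapsto\operatorname{Log}_{\omega(\theta)}y$ and $y\mapsto H_{\omega(\theta)}(y)$ in this frame.

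The connection coefficients of the frame vanish at $\theta=0$. They and their derivatives are bounded uniformly in $x$, because $m(\mathcal I)$ is compact. Since $\nabla\operatorname{Log}_\omega y=-H_\omega(y)$, Lemma B.1(i) gives, on $\mathcal S_x$,
$$
|\psi|+|D\psi|+|H|\lesssim G,\qquad|D^2\psi|+|DH|\lesssim\mathcal E,\qquad D\psi(0)=-H(0).\tag{B.2}
$$
Thus $\mu D\psi(\theta)=-A+O(\epsilon+|\theta|)$. For sufficiently small $\rho_1$ and $\epsilon_0$, it follows that
$$
|\mu\psi(\theta)-\mu\psi(\theta')|\gtrsim|\theta-\theta'|\qquad\text{for }|\theta|,|\theta'|<\rho_1.\tag{B.3}
$$

*Step 2. The global minimizer.* By (B.1), one compact ball $\mathcal B$, depending on $\Lambda$, contains $m(\mathcal I)$ and all minimizers of $\mu g_\omega$. The functions $\mu g_\omega$ and $P_xg_\omega$ are uniformly Lipschitz on $\mathcal B$. By continuity, uniqueness of $m(x)$ and compactness, there is $c_0>0$ such that
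$$
P_xg_\omega-P_xg_{m(x)}\ge c_0\qquad\text{for }x\in\mathcal I,\ \omega\in\mathcal B,\ d(\omega,m(x))\ge\rho_1 .
$$
Take $\mathcal W$ to be a fine net of $\mathcal B$ and decrease $\epsilon_0$, so that $|\mu g_\omega-P_xg_\omega|<c_0/2$ on $\mathcal B$.

Every minimizer is then of the form $\omega(\theta)$ with $|\theta|<\rho_1$, and it solves $\mu\psi(\theta)=0$. By (B.3), this solution $\theta_\mu$ is unique, and
$$
|\theta_\mu|\lesssim|\mu\psi(0)|\lesssim\epsilon,\qquad|\theta_\mu-\theta_{\mu'}|\lesssim|(\mu-\mu')\psi(\theta_{\mu'})|\lesssim\|\mu-\mu'\|_G .
$$

*Step 3. Cancellation of the starting point.* Say that a function of $(\mu,\nu)$ has *order* $j\in\{1,2\}$ if it is $O(\epsilon^j)$ and has Lipschitz constant $O(\epsilon^{j-1})$ for $\|\cdot\|_G$. A product of two functions of order one has order two. A smooth map vanishing at the origin preserves order one, and it produces order two if its derivative also vanishes there.

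The vectors $\theta=\theta_\mu$ and $\nu\psi(0)$ have order one. By (B.2), changing $(\mu,\theta)$ to $(\mu',\theta')$ changes $\mu H(\theta)$ by $O(\|\mu-\mu'\|_G+|\theta-\theta'|)$, and the same holds for $\nu D\psi(\theta)$. Hence
$$
E_1=\{\mu H(\theta)\}^{-1}-A^{-1}\qquad\text{and}\qquad E_2=A+\int_0^1\nu D\psi(t\theta)\,dt
$$
have order one when $\epsilon_0$ is small. The Newton increment is therefore
$$
v=\{\mu H(\theta)\}^{-1}\nu\psi(\theta)=(A^{-1}+E_1)\{\nu\psi(0)-A\theta+E_2\theta\}=A^{-1}\nu\psi(0)-\theta+(\text{order two}).
$$
The smooth map $(\theta,v)\mapsto\operatorname{Log}_m\operatorname{Exp}_{\omega(\theta)}v$ equals $\theta$ when $v=0$ and equals $v$ when $\theta=0$. So $\operatorname{Log}_m\Phi(\mu,\nu)=\theta+v+(\text{order two})$, and $\theta$ cancels. ∎

## C Local weights and linear representations

### C.1 The estimator as a function of a feature array

Fix an orthonormal basis of $T_x\mathcal X$. Let $f_k(x)$ be the vector listing the products of $K_j(d(x,X_k)/h_j)$, $j=1,2$, with all monomials of degree at most four in $U_k/h$. It is bounded, and it vanishes when $d(x,X_k)>(\kappa-1)h$ for a fixed $\kappa$.

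Let $\mathbf f(x)=(f_k(x))_{k\le n}$, and let $\mathbf f^{(-i)}(x)$ be this array with its $i$-th entry set to zero. For any array $\mathbf f$, put
$$
\mathbf f[g]=\frac1N\sum_kf_k\,g(Y_k),\qquad\|\mathbf f\|=\frac1N\sum_k|f_k|\,G(Y_k).
$$
Vector-valued $g$ is treated coordinatewise. The population version is $\bar{\mathbf f}_x[g]=\mathbb E\,\mathbf f(x)[g]$.

**Lemma C.1.** *There are maps $\beta_1,\beta_2$, uniformly bounded and Lipschitz on a ball of fixed radius about each $\bar{\mathbf f}_a[1]$, $a\in\mathcal I$, such that the signed measures*
$$
\mu_{\mathbf f}g=\beta_1(\mathbf f[1])^\top\mathbf f[g],\qquad\nu_{\mathbf f}g=\beta_2(\mathbf f[1])^\top\mathbf f[g]
$$
*have the following properties.*

*(i) Let $\mathbf f$ be $\mathbf f(x)$ or $\mathbf f^{(-i)}(x)$, with $\mathbf f[1]$ in one of these balls. Both measures have mass one. Whenever Proposition B.2 applies to them, $\Phi(\mu_{\mathbf f},\nu_{\mathbf f})$ equals $\widehat m_\star(x)$ or $\widehat m_\star^{(-i)}(x)$, respectively.*

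*(ii) Define $\bar\mu_a,\bar\nu_a$ in the same way from $\bar{\mathbf f}_a$. They have mass one and, uniformly in $a\in\mathcal I$,*
$$
\|\bar\mu_a-P_a\|_G+\|\bar\nu_a-P_a\|_G\lesssim h^2,\qquad\sqrt{N\ell}\,|\bar\nu_a\psi_a|\to0,\qquad|\bar{\mathbf f}_a[\psi_a]|\lesssim h .
$$

*Proof.* The entries of $\widehat S_j$ are linear in $\mathbf f[1]$, with bounded coefficients. At $\mathbf f[1]=\bar{\mathbf f}_a[1]$, integration in normal coordinates gives
$$
\mathbb E\widehat S_j\asymp\int_{\mathbb R^p}K_j(|u|)\,r_j(u)^{\otimes2}\,du\succ0,
$$
because a nonzero polynomial vanishes only on a null set. Hence $\widehat S_j^{-1}$, and then $\widehat M$, are bounded Lipschitz functions of $\mathbf f[1]$ on a ball of fixed radius. Formula (1) thus defines maps $\beta_1,\beta_2$ with
$$
u_k=N^{-1}\beta_1(\mathbf f[1])^\top f_k,\qquad u_k-v_k=N^{-1}\beta_2(\mathbf f[1])^\top f_k .
$$
Setting $f_i=0$ gives the LOO weights, since the factor $1/n$ cancels in (1).

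By (1), $\sum_ku_kr_1(U_k/h)=(1,0)$ and $\sum_kv_kr_2(U_k/b)=\frac{h^2}{2b^2}(0,0,\widehat M)$. Therefore
$$
\sum_ku_k(1,U_k)=(1,0),\qquad\text{and for RRBC}\quad\sum_k(u_k-v_k)(1,U_k,U_k^{\otimes2})=(1,0,0).\tag{C.1}
$$
In particular, both measures have mass one. Since $\sum_ku_k\operatorname{Log}_{\widehat\omega}Y_k=0$, we may replace $-v_k$ by $u_k-v_k$ in (2). This proves (i) for RRBC. For US, we have $\nu_{\mathbf f}=\mu_{\mathbf f}$ and $\Phi(\mu,\mu)=\omega_\mu$.

The same algebra gives (C.1) for the population weights. Part (ii) now follows from Lemma B.1(iii) with $s=\kappa h$, the identity $P_a\psi_a=0$, and the bias condition of the regime. For the last bound, take $\lambda$ to be a point mass, which gives $|P_z\psi_a|\lesssim h$ on the kernel supports. ∎

### C.2 Discretization and concentration

Let $\eta=n^{-3p-4}$. Choose a maximal $\eta$-separated subset of $\mathcal G_n$, and call its points *anchors*. There are $O(\eta^{-p})$ of them. Assign each $x\in\mathcal G_n$ to an anchor $a=a(x)$ within distance $\eta$. This divides $\mathcal G_n$ into deterministic *cells*. In the pointwise regime, the only cell is $\{x\}$.

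Give $T_x\mathcal X$ the basis obtained by parallel transport from $T_a\mathcal X$. With $\chi_k=\chi_k(a)=\mathbf 1\{d(a,X_k)\le\kappa h\}$, we have $|f_k(x)|\lesssim\chi_k$ and $\mathbb E\chi_k\lesssim h^p$. Almost surely, $Y_k\in\mathcal S_a$ whenever $\chi_k(a)=1$.

**Lemma C.2.** *In the uniform regime, w.h.p. each anchor $a$ has a set of at most $p$ exceptional indices such that*
$$
|f_k(x)-f_k(a)|\lesssim n^{-2}\chi_k
$$
*for every other index $k$ and every $x$ in its cell.*

*Proof.* Cut $[0,\kappa h]$ wherever the variation function of $K_1(\cdot/h)$ or $K_2(\cdot/b)$ crosses a multiple of $n^{-2}$. This gives $O(n^2)$ radii. On any interval avoiding them, each kernel oscillates by at most $n^{-2}$.

Call $k$ exceptional if $d(a,X_k)$ is within $\eta$ of one of these radii. The claimed bound holds for every other $k$, since the monomials change by $O(\eta/h)$ within the cell.

Each shell has probability $O(\eta)$, so a given index is exceptional with probability $O(n^2\eta)$. The probability that some anchor has $p+1$ exceptional indices is therefore $O(\eta^{-p}(n^3\eta)^{p+1})=O(1/n)$. ∎

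**Lemma C.3.** *Let $\varphi_1,\dots,\varphi_J$ be deterministic functions of $(X,Y)$, each attached to an anchor, with $\log J\lesssim\ell$. Put $\Psi=\mathcal E+d^2(o,\cdot)$ and*
$$
S=\max_j\Big|\frac1N\sum_k\{\varphi_j(X_k,Y_k)-\mathbb E\varphi_j(X,Y)\}\Big| .
$$

*(i) If $|\varphi_j(X_k,Y_k)|\lesssim\chi_kG(Y_k)$, then $S=O_p(\delta)$.*

*(ii) If $|\varphi_j(X_k,Y_k)|\lesssim\chi_k\Psi(Y_k)$, then $S=o_p(\ell^{-2})$.*

*(iii) $\widehat G^2:=\max_aN^{-1}\sum_k\chi_kG(Y_k)^2=O_p(1)$.*

*Proof.* In the pointwise regime, $J$ is bounded. Parts (i) and (iii) then follow from the Chebyshev and Markov inequalities. Assumption 1 gives
$$
\sup_{z\in\mathcal V}P_z[\Psi;\Psi>t]\to0\qquad(t\to\infty).\tag{C.2}
$$
For (ii), the part of the average with $\Psi\le t$ has variance $O(t^2/N)$. The rest is small in $L^1$ by (C.2). Let $n\to\infty$ and then $t\to\infty$.

In the uniform regime, $|\varphi_j|\lesssim\chi_k\mathcal E^s$ with $s=1$ in (i) and $s=2$ in (ii). By (A.3), we may truncate at $\mathcal E\le\tau$. By (A.2), this shifts the mean of each average by $O(\tau^s/n)$. Bernstein's inequality and a union bound give, respectively,
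$$
S=O_p\big(\sqrt{\ell/N}+\tau\ell/N\big),\qquad S=O_p\big(\sqrt{\tau_4\ell/N}+\tau^2\ell/N\big).
$$
Now apply (A.1). The second bound also applies to $\chi_kG^2$, which proves (iii). ∎

### C.3 Joint expansion of the estimator and its LOO displacements

For an anchor $a$, let $\bar\beta_a=\beta_2(\bar{\mathbf f}_a[1])$, and define the i.i.d. vectors
$$
\zeta_k(a)=N^{-1/2}\,\{\bar\beta_a^\top f_k(a)\}\,A(a)^{-1}\psi_a(Y_k).
$$
Let $Z(a)$ be the $q\times n$ matrix with these columns.

For $x$ in the cell of $a$, identify tangent spaces near $m(a)$ with $T_{m(a)}\mathcal Y\cong\mathbb R^q$ by radial parallel transport. This leaves the Wald statistics unchanged. Let $\widehat Z(x)$ be the matrix with columns $-\sqrt ND_i(x)$, and put
$$
\widehat\Delta(x)=-\sqrt N\operatorname{Log}_{\widehat m_\star(x)}m(x).
$$

**Proposition C.4.** *W.h.p. all full-sample and LOO estimators on $\mathcal G_n$ are uniquely defined. Moreover, with $a=a(x)$:*

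*(i) $\sup_{x\in\mathcal G_n}|\widehat\Delta(x)-\sum_k\zeta_k(a)|=o_p(\ell^{-1/2})$.*

*(ii) $\sup_{x\in\mathcal G_n}|\widehat Z(x)-Z(a)|=o_p(\ell^{-1})$.*

*(iii) W.h.p. each cell splits into at most $n^C$ pieces, on each of which $\widehat Z$ varies by $O(1/n)$.*

*Proof. Step 1. One expansion for all fits in a cell.* Consider all arrays $\mathbf f(x)$ and $\mathbf f^{(-i)}(x)$ with $x$ in the cell of $a$ and $i\le n$. The bounds below hold w.h.p., simultaneously over these arrays and over all anchors.

By Lemma C.3(ii), $N^{-1}\sum_k\chi_k\mathcal E(Y_k)\lesssim1$. Hence $\|\mathbf f\|\lesssim1$. We can also fix $\Lambda\ge\sup_{x\in\mathcal I}P_x\mathcal E$ that bounds $|\mu_{\mathbf f}|\mathcal E$ and $|\nu_{\mathbf f}|\mathcal E$ whenever $\mathbf f[1]$ lies in the ball of Lemma C.1. Take $\mathcal W$ from Proposition B.2.

We have
$$
\|\mathbf f(x)-\mathbf f(a)\|\lesssim\frac\tau N,\qquad\|\mathbf f(x)-\mathbf f^{(-i)}(x)\|\lesssim\frac{\chi_iG(Y_i)}N\le\frac{\widehat G}{\sqrt N}.\tag{C.3}
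$$
The first bound follows from Lemma C.2 and (A.3), and it is trivial in the pointwise regime. Both bounds are $O_p(\delta)$. Applying Lemma C.3(i) at the anchors, we obtain a single $\widehat\delta=O_p(\delta)$ such that
$$
|\mathbf f[g]-\bar{\mathbf f}_a[g]|\le\widehat\delta\qquad\text{for }g\in\mathcal F_a\cup\{1\}.
$$
By Lemma C.1, $\mu_{\mathbf f},\nu_{\mathbf f}\in\mathcal U_a(\epsilon)$ with $\epsilon=C(\widehat\delta+h^2)=o_p(1)$, and
$$
\|\mu_{\mathbf f}-\mu_{\mathbf f'}\|_G+\|\nu_{\mathbf f}-\nu_{\mathbf f'}\|_G\lesssim\|\mathbf f-\mathbf f'\| .
$$
Proposition B.2 at the point $a$ therefore applies to every fit in the cell.

Next, write
$$
\nu_{\mathbf f}\psi_a=\bar\beta_a^\top\mathbf f[\psi_a]+\{\beta_2(\mathbf f[1])-\bar\beta_a\}^\top\mathbf f[\psi_a].
$$
The last term is a product of two factors, of sizes $O(\widehat\delta)$ and $O(\widehat\delta+h)$. Each has Lipschitz constant $O(1)$ in $\mathbf f$. Thus the normal coordinate $\phi(\mathbf f)=\operatorname{Log}_{m(a)}\Phi(\mu_{\mathbf f},\nu_{\mathbf f})$ is $O(\epsilon)$ and satisfies
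$$
\begin{gathered}
\phi(\mathbf f)=\frac1N\sum_k(\bar\beta_a^\top f_k)\,A(a)^{-1}\psi_a(Y_k)+\mathcal R(\mathbf f),\\
|\mathcal R(\mathbf f)|\lesssim\epsilon^2+\widehat\delta h,\qquad|\mathcal R(\mathbf f)-\mathcal R(\mathbf f')|\lesssim(\epsilon+h)\|\mathbf f-\mathbf f'\|.
\end{gathered}\tag{C.4}
$$

To pass from coordinates to displacements, let $\Gamma(\theta,\theta')=\operatorname{Log}_{\omega(\theta)}\omega(\theta')$ in the radial frame at $m(a)$. This map is smooth near the origin, with $\Gamma(\theta,\theta)=0$ and $\Gamma(0,\theta')=\theta'$. These facts and geodesic reversal give
$$
\Gamma(\theta,\theta')=\{I+O(|\theta|+|\theta'|)\}(\theta'-\theta),\qquad\Gamma(\theta,0)=-\theta.\tag{C.5}
$$

*Step 2. The estimator.* By Lemma B.1(iii), $P_x\in\mathcal U_a(C\eta)$. Since $m(x)=\Phi(P_x,P_x)$, Proposition B.2 gives $d(m(x),m(a))\lesssim\eta$. So (C.5) yields
$$
\widehat\Delta(x)=\sqrt N\phi(\mathbf f(x))+O(\sqrt N\eta).
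$$
By (C.3) and (C.4),
$$
\Big|\sqrt N\phi(\mathbf f(x))-\sum_k\zeta_k(a)\Big|\lesssim\frac\tau{\sqrt N}+\sqrt N(\epsilon^2+\widehat\delta h)=O_p\Big(\frac{\tau+\ell}{\sqrt N}+\sqrt Nh^4+h\sqrt\ell\Big).
$$
Part (i) follows from (A.1).

*Step 3. Deletion.* The arrays $\mathbf f(x)$ and $\mathbf f^{(-i)}(x)$ differ only in entry $i$. By (C.4) and (C.5),
$$
-\sqrt ND_i(x)=N^{-1/2}\{\bar\beta_a^\top f_i(x)\}A(a)^{-1}\psi_a(Y_i)+O\big((\epsilon+h)N^{-1/2}\chi_iG(Y_i)\big).
$$
Subtract $\zeta_i(a)$ and take the Euclidean norm over $i$. This gives
$$
|\widehat Z(x)-Z(a)|\lesssim\sqrt N\|\mathbf f(x)-\mathbf f(a)\|+(\epsilon+h)\widehat G=O_p\big(\tau/\sqrt N+\delta+h\big).
$$
Part (ii) follows from (A.1).

*Step 4. Movement within a cell.* Only the uniform regime needs an argument. Classify the points $x$ of a cell by rounding the at most $p$ exceptional vectors $f_k(x)$ to a grid of mesh $n^{-2}$. There are at most $n^C$ classes.

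For $x,x'$ in one class, $|f_k(x)-f_k(x')|\lesssim n^{-2}\chi_k$ for every $k$. So their full arrays are $O(n^{-2})$ apart, and so are their corresponding deleted arrays. Since $\phi$ and $\Gamma$ are Lipschitz, $|D_i(x)-D_i(x')|\lesssim n^{-2}$. Hence $|\widehat Z(x)-\widehat Z(x')|\lesssim\sqrt{nN}\,n^{-2}\le1/n$. ∎

## D Proofs of the main results

### D.1 Studentization and the coverage event

Let $V(a)=n\mathbb E\zeta_1(a)^{\otimes2}$. Since $\bar\nu_a$ has mass one, the Cauchy–Schwarz inequality gives
$$
1=\big\{h^{-p}\,\mathbb E\,\bar\beta_a^\top f_1(a)\big\}^2\lesssim h^{-p}\,\mathbb E\{\bar\beta_a^\top f_1(a)\}^2\lesssim1 .
$$
Conditioning on $X_1$ and using Lemma B.1(ii), we obtain $V(a)\asymp I$. By Lemma C.1(ii),
$$
n\mathbb E\zeta_1(a)=\sqrt NA(a)^{-1}\bar\nu_a\psi_a=o(\ell^{-1/2})\tag{D.1}
$$
uniformly in $a$. Lemma C.3 then gives
$$
\max_a\Big|\sum_k\zeta_k(a)\Big|=O_p(\sqrt\ell),\qquad\max_{a,a'}\big|Z(a)Z(a')^\top-n\mathbb E\zeta_1(a)\zeta_1(a')^\top\big|=o_p(\ell^{-2}).\tag{D.2}
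$$

Because $\widehat\Omega=\widehat Z\widehat Z^\top$, Proposition C.4(ii) and (D.2) imply $\sup_x|\widehat\Omega(x)-V(a)|=o_p(\ell^{-1})$. The inverse square root is Lipschitz on matrices comparable to $I$. Therefore
$$
\sup_x\Big|\widehat\Omega(x)^{-1/2}\widehat\Delta(x)-V(a)^{-1/2}\sum_k\zeta_k(a)\Big|=o_p(\ell^{-1/2}),\tag{D.3}
$$
$$
\sup_x|Q(x)|=o_p(\ell^{-1}),\qquad\text{where }Q(x)=\widehat\Omega(x)^{-1/2}\widehat Z(x)-V(a)^{-1/2}Z(a).\tag{D.4}
$$

Also $\sup_xd(\widehat m_\star(x),m(x))=O_p(\delta)=o_p(1)$. Any preimage of $m(x)$ under $\operatorname{Exp}_{\widehat m_\star(x)}$ other than the logarithm is then at least as long as the injectivity radius, which is bounded below near $m(\mathcal I)$. Since $\widehat\Omega(x)\asymp I$ w.h.p., the logarithm has the smallest Wald form among all preimages. Thus, w.h.p.,
$$
m(x)\in\widehat{\mathcal C}(x;c)\iff T_n(x)\le c\qquad\text{for all }x\in\mathcal G_n\text{ and }c\in[0,\infty].\tag{D.5}
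$$

### D.2 Proof of Theorem 3.1

Here $a=x$, and $\widehat\Delta(x)=\sqrt N\operatorname{Log}_{m(x)}\widehat m_\star(x)$ by (C.5). Since $|\zeta_k|^2\lesssim\chi_k\Psi(Y_k)/N$, Lindeberg's condition follows from (C.2). Together with (D.1), this gives
$$
V(x)^{-1/2}\sum_k\zeta_k(x)\xrightarrow{d}\mathcal N(0,I).
$$
By (D.3), $T_n(x)\xrightarrow{d}\chi^2_q$. Pólya's theorem and (D.5) give coverage uniformly in $\alpha$.

The coefficients of the population regressions defining $\varepsilon_j$ are bounded linear functions of $\bar{\mathbf f}_x[\psi_x]=O(h)$. Hence $\varepsilon_j=\psi_x(Y)+O(h)$ on the kernel supports, and $\Omega_n(x)=V(x)+O(h)$. Proposition C.4(i) now gives the normal limit. ∎

### D.3 Proof of Theorem 3.2

*Step 1. Reduction to finite maxima.* W.h.p., $Q$ varies by $O(1/n)$ on each piece from Proposition C.4(iii). Given the data, pick one point from each piece. There are polynomially many such points, so the bound for a finite Gaussian maximum and (D.4) give
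$$
\mathbb E^*\sup_x|Q(x)\xi|\lesssim\sqrt\ell\,\sup_x|Q(x)|+n^{-1}\mathbb E|\xi|=o_p(\ell^{-1/2}).
$$

Let $j=(a,w)$ range over the anchors and over a symmetric $n^{-1}$-net, of polynomial size, of the unit sphere in $\mathbb R^q$. Repeating indices if necessary, their number satisfies $3\le J\le n^C$. Put $\zeta_{kj}=w^\top V(a)^{-1/2}\zeta_k(a)$.

Maximizing over the net recovers a norm up to relative error $1/n$. The norms concerned are $O_p(\sqrt\ell)$, by (D.2) and the Gaussian maximum bound. With (D.3), we conclude that
$$
\sqrt{T_n}=\max_j\sum_k\zeta_{kj}+o_p(\ell^{-1/2}),\qquad\mathbb E^*\Big|\sqrt{T_n^*}-\max_j\sum_k\xi_k\zeta_{kj}\Big|=o_p(\ell^{-1/2}).\tag{D.6}
$$

*Step 2. Gaussian approximation.* The deterministic matrix $\Sigma=(n\mathbb E\zeta_{1j}\zeta_{1j'})_{j,j'}$ has unit diagonal. Let $M$ be the maximum of a $\mathcal N(0,\Sigma)$ vector. It is nonnegative because the net is symmetric.

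Given the data, $(\sum_k\xi_k\zeta_{kj})_j$ is centered Gaussian. By (D.2), its covariance is $\Sigma+o_p(\ell^{-2})$, uniformly over entries. By (G2), the Kolmogorov distance from its maximum to $M$ is $o_p(1)$.

For the sampling maximum, (A.3) lets us replace $\zeta_{kj}$ by $\zeta'_{kj}=\zeta_{kj}\mathbf 1\{\mathcal E(Y_k)\le\tau\}$. By (A.2) and (D.1), uniformly over entries, the vector $(\sum_k\zeta'_{kj})_j$ has

- mean $o(\ell^{-1/2})+O(\sqrt N\tau/n)=o(\ell^{-1/2})$;
- covariance $\Sigma+O(\tau^2/n)=\Sigma+o(\ell^{-2})$.

Apply (G3) to $W_{kj}=\sqrt n(\zeta'_{kj}-\mathbb E\zeta'_{kj})$. We have
$$
\sqrt n\,|\zeta'_{kj}|\lesssim h^{-p/2}\chi_k\,\mathcal E(Y_k)\mathbf 1\{\mathcal E(Y_k)\le\tau\},
$$
so we may take $b_n^2=C\tau_4h^{-p}$. Under (C), the bounded alternative of (G3) holds. Under (H), use $s=2r_0$ and $b_n'=Ch^{-p/2}$. The required rates are the first two limits in (A.1). By (G3) and then (G2), the Kolmogorov distance from $\max_jn^{-1/2}\sum_kW_{kj}$ to $M$ tends to zero.

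By (G1), the mean shift and the errors in (D.6) do not affect either approximation. Let $F_n$ be the distribution function of $M^2$, which is continuous by (G1). We have shown that
$$
\sup_t|\mathbb P(T_n\le t)-F_n(t)|\to0,\qquad\sup_t|\mathbb P^*(T_n^*\le t)-F_n(t)|\xrightarrow{p}0.\tag{D.7}
$$
This proves the first assertion.

*Step 3. Critical values.* Let $\widehat F$ be the empirical distribution function of the $B_n$ draws. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given the data, and (D.7) give $\|\widehat F-F_n\|_\infty=o_p(1)$.

Since $F_n$ is continuous, its value at the $k$-th smallest draw is within $\|\widehat F-F_n\|_\infty$ of $k/B_n$. With $F_n(\infty)=1$, it follows that
$$
\sup_{0<\alpha<1}|F_n(\widehat c_{1-\alpha})-(1-\alpha)|\le\|\widehat F-F_n\|_\infty+2/B_n=o_p(1).
$$
By (D.7), $F_n(T_n)$ converges in law to the uniform distribution on $[0,1]$. The inclusions
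$$
\{F_n(T_n)<F_n(\widehat c_{1-\alpha})\}\subset\{T_n\le\widehat c_{1-\alpha}\}\subset\{F_n(T_n)\le F_n(\widehat c_{1-\alpha})\}
$$
now show that $\mathbb P(T_n\le\widehat c_{1-\alpha})\to1-\alpha$ uniformly in $\alpha$. By (D.5), this is the second assertion. ∎
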